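# Who Gets the Contested Candidate? Line-up Elections with Optimal Metric Distortion 3

Claude

*Autonomous unpublished manuscript*

## Abstract

In a metric line-up election, $n$ voters, $m$ candidates and $\ell$ positions share one metric space, and each position must be filled by a different candidate. A voter pays her distance to each winner, plus the distance from that winner to his position. We study deterministic mechanisms that see only how each voter ranks the candidates for each position. The known approach holds one election per position, so a candidate who could win several of them goes to whichever is held first. We ask what this costs.

Suppose the order of the positions is fixed in advance, and each election sees only its own ballots and the names of the earlier winners. Then the best possible distortion is exactly 4. If all positions are filled together, it is exactly 3 for any number of positions, as in single-winner elections. The best previously published upper bound was 7. Our mechanism runs a veto election for every position against one common distribution over shortlists. A fixed-point theorem shows that some such distribution allows the winners to be distinct. The mechanism is deterministic, and it takes polynomial time when $\ell$ is constant.

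## 1 Introduction

In the spatial model of voting, voters and candidates are points of a metric space, and voters like nearby candidates best. A mechanism typically receives rankings and never learns the distances behind them. Its *metric distortion* is the worst-case ratio between the social cost of its outcome and that of the best outcome [Anshelevich et al., 2018]. For a single winner, the optimal distortion of a deterministic mechanism is 3 [Gkatzelis et al., 2020; Kizilkaya and Kempe, 2022].

Many elections fill several different positions from one pool of candidates, as when a club elects a president, a treasurer and a secretary. These are *line-up elections* [Boehmer et al., 2020]. Jerrett, Han and Anshelevich [2024] gave a metric model for them, in which the positions are points too. Assigning candidate $c$ to position $p$ costs voter $v$ the amount $d(v,c)+d(c,p)$, where the second term measures how poorly $c$ fits the job.

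For the case where voters rank the candidates separately for each position, they proposed *iterative election*: take the positions in turn, and run a single-winner rule on the candidates who are still free. With plurality veto as that rule, they proved a distortion of at most 7, against a lower bound of 3.

Iterative election makes one decision without consulting the voters. When the same candidate would win two positions, he gets the one that comes first. This suggests the following question.

> Is anything lost by awarding contested candidates on a first come, first served basis? If so, can the loss be avoided using only the same ballots?

The second part is not straightforward, because a ballot never compares two positions. No voter tells us whether she would rather have her favorite as president or as treasurer. Nevertheless, the answer to both parts is yes.

### 1.1 Our Contributions

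Table 1 lists our bounds. All of them concern deterministic mechanisms that know only the voters' rankings for each position.

| Mechanisms | Jerrett et al. [2024] | This paper |
|---|---|---|
| Memoryless sequential (including iterative election) | 7 (3) | 4 (4) |
| Unrestricted | 7 (3) | **3** (3) |

*Table 1: Upper bounds on the optimal distortion over all $(m,\ell)$-line-up elections, with lower bounds in parentheses.*

In Section 3 we study *memoryless sequential* mechanisms. These fill the positions in an order fixed in advance, and choose each winner from the ballots for that position and the names of the earlier winners. Every such mechanism has distortion at least 4, even with four candidates and two positions on a line. Thus no choice of single-winner rule makes iterative election optimal. A short argument shows that plurality veto matches this bound.

Section 4 contains our main result, a mechanism with distortion 3 for all $m\ge\ell$. Sharing a candidate pool therefore costs nothing in the worst case. Jerrett et al. also proved lower bounds of 3 for mechanisms that know only the fitness rankings, or only the exact locations of candidates and positions. So voter rankings are at least as useful in the worst case as either of these.

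The proof gives two bounds on the cost of a position. Both involve the distance from an average voter to the *shortlist* of available candidates, and this distance appears in them with opposite signs. In iterative election the shortlist shrinks over time, so the two terms need not cancel. We make them cancel by using the same distribution over shortlists for all positions. The probability that a candidate is left off the shortlist acts as his price, and we show that some prices make the winners distinct. The mechanism runs in time $m^{\ell}2^{O(\ell)}\operatorname{poly}(n,m)$.

In Section 5 we let the voters multiply the fitness term by a common weight $\lambda\in[0,1]$. The same mechanism still has optimal distortion 3, without knowing $\lambda$.

### 1.2 Related Work

Boehmer et al. [2020] compared sequential and simultaneous line-up rules axiomatically and experimentally, taking aggregated scores as input. The closest work to ours is Jerrett et al. [2024], whose model we use. They asked whether their bounds could be improved, and our main theorem settles this for voter rankings. Like them, we compare with the optimum by separating the candidates that the two outcomes share from those they do not.

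In two neighboring problems, choosing winners one at a time loses nothing. Goel et al. [2018] showed this for committees with additive costs. Kizilkaya et al. [2026] showed that repeated fractional veto has distortion 3 for producing a ranking with known monotone position weights. Our inequality (3) is an analogue of their Lemma 7. Theorem 3.4 shows that line-up elections behave differently.

Our single-position tool is the ranking-matching lemma of Gkatzelis et al. [2020], which builds on Munagala and Wang [2019] and Kempe [2020]. We use the constructive proof of Kizilkaya and Kempe [2022]. Kizilkaya and Kempe [2023] identified the candidates it provides with a weighted veto core, and Berger et al. [2024] adjusted the weights of that core to incorporate predictions. We choose the weights by a fixed-point argument. Its basis is the colorful KKM lemma, which Gale [1984] proved in order to find equilibria in markets with indivisible goods. Su [1999] gives closely related applications to fair division.

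## 2 Model and Preliminaries

An $(m,\ell)$-line-up election has a set $\mathcal V$ of $n$ voters, a set $\mathcal C$ of $m$ candidates, and a set $\mathcal P$ of $\ell\le m$ positions. All lie in a metric space with distance $d$, and they may share locations. An outcome is an injective matching $M:\mathcal P\to\mathcal C$. We write $\operatorname{cand}(M)$ for its image and call the other candidates *unassigned*. Its social cost is

$$\operatorname{cost}(M)=\sum_{v\in\mathcal V}\sum_{p\in\mathcal P}\big[d(v,M(p))+d(M(p),p)\big].$$

For each position $p$, voter $v$ ranks the candidates in increasing order of $d(v,c)+d(c,p)$, breaking ties arbitrarily. We write $a\succeq_{v,p}c$ if she ranks $a$ at least as high as $c$. A mechanism maps these ballots to a matching $M$. Its *distortion* is the supremum of $\operatorname{cost}(M)/\operatorname{cost}(M^*)$ over all ballots and all metrics consistent with them, where $M^*$ is an optimal matching.

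For a point $x$, let $D(x)=\frac1n\sum_{v}d(v,x)$, and let $\delta=\min_{c\in\mathcal C}D(c)$. Define

$$w(c,p)=D(c)+d(c,p),\qquad e(c,p)=\tfrac12\big(w(c,p)-D(p)\big).$$

Thus $w(c,p)$ is the average cost of assigning $c$ to $p$. The *excess* $e(c,p)$ is half the average detour made by traveling from a voter to $p$ through $c$. Let $W^*=\sum_p w(M^*(p),p)=\operatorname{cost}(M^*)/n$.

The triangle inequality gives $d(c,p)\le D(c)+D(p)$, and so

$$e(c,p)\le D(c).\tag{1}$$

It also gives $D(p)\le w(M^*(p),p)$, and so every matching $M$ satisfies

$$\frac{\operatorname{cost}(M)}{n}\le W^*+2\sum_{p\in\mathcal P}e(M(p),p).\tag{2}$$

To obtain distortion 3, it is therefore enough to keep the total excess below $W^*$.

**Definition 2.1.** Let $q$ be a probability distribution on $\mathcal C$. Candidate $a$ *dominates $q$ at position $p$* if there is a random pair $(v,t)$ such that $v$ is a uniform voter, $t$ has distribution $q$, and $a\succeq_{v,p}t$ with probability 1.

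**Lemma 2.2** (Gkatzelis et al., 2020; Kizilkaya and Kempe, 2022). *For every $p$ and $q$, some candidate $a$ with $q(a)>0$ dominates $q$ at $p$.*

*Proof.* Give each candidate $c$ weight $q(c)$. The voters take turns removing a total weight of $1/n$ each, always from their lowest-ranked candidate who has weight left. Let $a$ be the last candidate to run out. No voter removes weight from a candidate she ranks above $a$. Hence the amounts removed form the required distribution of $(v,t)$. ∎

When $q$ is the distribution of first choices, this procedure is *plurality veto*.

We will compare a matching $M$ with $M^*$ using the sets

$$P_1=\{p: M(p)\notin\operatorname{cand}(M^*)\},\qquad P_2=\{p: M^*(p)\notin\operatorname{cand}(M)\}.$$

**Lemma 2.3.** *We have $|P_1\setminus P_2|=|P_2\setminus P_1|$ and $\sum_{p\notin P_1}D(M(p))\le\sum_{p\notin P_2}w(M^*(p),p)$.*

*Proof.* Let $S=\operatorname{cand}(M)\cap\operatorname{cand}(M^*)$. Then $M$ maps $\mathcal P\setminus P_1$ bijectively onto $S$, and $M^*$ maps $\mathcal P\setminus P_2$ bijectively onto $S$. So $|P_1|=|P_2|$, which gives the first claim. The second follows from $D(c)\le w(c,p)$. ∎

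## 3 Filling Positions One at a Time

We begin with a single position whose election is held against a shortlist. We allow the shortlist to be random, since the next section needs this.

**Definition 3.1.** A *shortlist lottery* is a distribution $\mu$ on nonempty subsets of $\mathcal C$. Draw $A\sim\mu$ and, independently, a uniform voter $u$. Let $q_p^\mu$ be the distribution of $u$'s first choice in $A$ for position $p$. Let $r(\mu)=\mathbb E[d(u,A)]$, where $d(u,A)=\min_{c\in A}d(u,c)$.

The distribution $q_p^\mu$ is determined by the ballots and $\mu$. The number $r(\mu)$ is unknown to the mechanism, but it does not depend on $p$.

**Lemma 3.2.** *Suppose $a$ dominates $q_p^\mu$ at $p$. Then*

$$e(a,p)\le\delta+r(\mu).\tag{3}$$

*Moreover, if candidate $b$ is on the shortlist with probability 1, then*

$$e(a,p)\le w(b,p)-r(\mu).\tag{4}$$

*Proof.* Draw $(v,t)$ as in Definition 2.1. Then draw $(u,A)$ as in Definition 3.1, conditioned on $t$ being $u$'s first choice in $A$ for $p$. Since $t\sim q_p^\mu$, the pair $(u,A)$ has its original distribution. In particular, both $u$ and $v$ are uniform, so $\mathbb E[d(v,u)]\le2\delta$ by the triangle inequality through a candidate minimizing $D$. Since $a\succeq_{v,p}t$,

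$$w(a,p)\le\mathbb E\big[d(v,t)+d(t,p)\big].$$

We bound the right side in two ways. First, let $s$ be a member of $A$ closest to $u$. Since $t\succeq_{u,p}s$,

$$\begin{aligned}
d(v,t)+d(t,p)&\le d(v,u)+d(u,t)+d(t,p)\\
&\le d(v,u)+d(u,s)+d(s,p)\\
&\le d(v,u)+d(u,p)+2d(u,A).
\end{aligned}$$

Taking expectations gives $w(a,p)\le2\delta+D(p)+2r(\mu)$, which is (3).

Second, since $t\succeq_{u,p}b$ and $t\in A$,

$$\begin{aligned}
d(v,t)+d(t,p)&\le d(v,p)+2d(t,p)\\
&=d(v,p)+2\big[d(u,t)+d(t,p)\big]-2d(u,t)\\
&\le d(v,p)+2\big[d(u,b)+d(b,p)\big]-2d(u,A).
\end{aligned}$$

Taking expectations gives $w(a,p)\le D(p)+2w(b,p)-2r(\mu)$, which is (4). ∎

Call a deterministic mechanism *memoryless sequential* if it fills the positions in an order fixed in advance, and each winner is a function of the ballots for that position and the names of the earlier winners. The function may differ between positions, and need not be anonymous or neutral. This class contains every iterative election whose single-winner rule is deterministic and uses only voter rankings.

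Our lower bound for this class needs a combinatorial lemma. Let $n$ be even and $m=4$. Call a set of $n/2$ voters *balanced*. For a balanced set $X$ and distinct candidates $x,y$, define the profile $\Pi(X;x,y)$ as follows. Voters in $X$ rank $x$ first and $y$ second. The other voters rank $y$ first and $x$ second. Everyone ranks the remaining two candidates last, in alphabetical order.

Suppose a single-winner rule picks $x$ or $y$ on every such profile. We say that *$x$ beats $y$ with $X$* if it picks $x$. Since $\Pi(X;x,y)=\Pi(\mathcal V\setminus X;y,x)$, exactly one of the following holds: $x$ beats $y$ with $X$, or $y$ beats $x$ with $\mathcal V\setminus X$.

**Lemma 3.3.** *For any such rule there are distinct candidates $c,b_1,b_2$ and balanced sets $X_1,X_2$ such that $|X_1\cap X_2|\le1$ and $c$ beats $b_i$ with $X_i$ for $i=1,2$.*

*Proof.* First suppose that, for all $x$ and $y$, whether $x$ beats $y$ does not depend on the balanced set. Then the rule defines a tournament with four vertices and six arcs, so some candidate beats two others. Take $X_1$ and $X_2$ to be complementary.

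Otherwise, there are $x,y$ and balanced sets $X,X'$ such that $x$ beats $y$ with $X$ but not with $X'$. Any two balanced sets are connected by exchanges of single voters, so we may assume $|X\setminus X'|=1$. Let $Y=\mathcal V\setminus X'$. Then $y$ beats $x$ with $Y$, and $|X\cap Y|=1$. Consider a third candidate $z$.

- If $x$ beats $z$ with $\mathcal V\setminus X$, take $c=x$ with the sets $X$ and $\mathcal V\setminus X$.
- If $y$ beats $z$ with $\mathcal V\setminus Y$, take $c=y$ with the sets $Y$ and $\mathcal V\setminus Y$.
- Otherwise $z$ beats $x$ with $X$ and beats $y$ with $Y$, so take $c=z$. ∎

**Theorem 3.4.** *Iterative election with plurality veto has distortion at most 4. Moreover, for every even $n$, every memoryless sequential mechanism has distortion at least $4-2/n$ on $(4,2)$-line-up elections with $n$ voters, even on a line.*

*Proof.* Let $M$ be the outcome of iterative election. Apply Lemma 3.2 to each position $p$, with the lottery $\mu_p$ that always returns the set of candidates still free at $p$'s turn. This set contains every unassigned candidate $b$, so $r(\mu_p)\le D(b)$. By Lemma 2.3 there is a bijection $\phi:P_1\setminus P_2\to P_2\setminus P_1$. We have three cases.

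- If $p\in P_1\cap P_2$, then (4) gives $e(M(p),p)\le w(M^*(p),p)$.
- If $p\in P_1\setminus P_2$, then (3) gives $e(M(p),p)\le\delta+D(M^*(\phi(p)))\le\delta+w(M^*(\phi(p)),\phi(p))$.
- If $p\notin P_1$, then (1) gives $e(M(p),p)\le D(M(p))$.

Summing and applying Lemma 2.3, the total excess is at most $W^*+|P_1\setminus P_2|\,\delta$. Since $|P_1\setminus P_2|\le\ell/2$ and $\ell\delta\le W^*$, this is at most $\frac32W^*$. Now (2) gives distortion at most 4.

For the lower bound, name the positions 1 and 2 in the order they are filled. Suppose that on some profile $\Pi(X;x,y)$ the mechanism gives position 1 to a candidate other than $x$ or $y$. Use this profile for both positions. Put the voters, $x$ and $y$ at $0$, both positions at $\epsilon$, and the other two candidates at $1$. The optimum is $2n\epsilon$ and the mechanism pays at least $n$, so its distortion is unbounded.

We may therefore apply Lemma 3.3 to the rule for position 1, obtaining $c,b_1,b_2,X_1,X_2$. Let $g$ be the fourth candidate. For position 2, use the ballots

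$$c\succ b_2\succ b_1\succ g\ \text{ for voters in }X_1,\qquad c\succ b_1\succ b_2\succ g\ \text{ for all others.}$$

Let $a\ne c$ be the winner of position 2 on these ballots when the earlier winner is $c$. Choose $i\in\{1,2\}$ with $b_i\ne a$, and use $\Pi(X_i;c,b_i)$ for position 1. The mechanism then assigns $c$ to position 1 and $a$ to position 2.

Let $R$ be the set of voters outside $X_i$ who rank $b_i$ second for position 2. If $i=1$ then $R=\mathcal V\setminus X_1$, and if $i=2$ then $R=X_1\setminus X_2$. In both cases $|R|\ge n/2-1$. Place the points on the line as follows:

- at $1$: candidate $b_i$, position 1, and the voters in $R$;
- at $0$: candidate $c$, position 2, and all other voters;
- at $-1$: the remaining two candidates, one of whom is $a$.

The voters' costs are shown below.

| Voter at | Position | Cost of $c$ | Cost of $b_i$ | Cost of each other candidate |
|---|---|---|---|---|
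| $0$ | 1 | 1 | 1 | 3 |
| $0$ | 2 | 0 | 2 | 2 |
| $1$ | 1 | 2 | 0 | 4 |
| $1$ | 2 | 1 | 1 | 3 |

Every voter ranks $c$ and $b_i$ in the top two places for position 1, and ranks $c$ first for position 2. Voters in $R$ also rank $b_i$ first for position 1 and second for position 2. So this metric is consistent with all the ballots.

The mechanism's outcome costs $3$ for each voter at $0$ and $5$ for each voter at $1$. Assigning $b_i$ to position 1 and $c$ to position 2 costs $1$ for every voter. The ratio is $3+2|R|/n\ge4-2/n$. ∎

## 4 Filling All Positions at Once

The proof of Theorem 3.4 shows where the loss comes from. An early position, facing a long shortlist, takes a candidate it did not need. A later position then faces a shortlist that is much farther from the voters. We now require all positions to face the same lottery.

**Definition 4.1.** A matching $M$ is *supported* if there is a shortlist lottery $\mu$ such that

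1. every unassigned candidate is on the shortlist with probability 1, and
2. for every position $p$, the candidate $M(p)$ dominates $q_p^\mu$ at $p$.

Our mechanism, *common shortlist veto*, returns the first supported matching in a fixed order. The lottery serves only as a certificate, and nothing is sampled.

For an example, take two positions and candidates $c,b_1,b_2$. For position $i$, all voters rank $b_{3-i}$ last, and a fraction $\alpha_i$ prefer $c$ to $b_i$, where $\alpha_1>\alpha_2>\frac12$. So $c$ would win both elections.

Keep $b_1$ and $b_2$ on the shortlist, and include $c$ with probability $\theta$. Then $c$ dominates at position $i$ exactly when $\theta\alpha_i\ge1-\alpha_i$, and $b_i$ dominates exactly when $\theta\alpha_i\le1-\alpha_i$. As $\theta$ falls from 1, position 2 is the first to let go of $c$. This supports giving $c$ to position 1, where his majority is larger.

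We first show that supported matchings are good, and then that they always exist.

**Lemma 4.2.** *Let $M$ be a matching and $\rho$ a real number. Suppose that for every position $p$,*

- *(a) $e(M(p),p)\le D(M(p))$,*
- *(b) $e(M(p),p)\le\delta+\rho$, and*
- *(c) $e(M(p),p)\le w(b,p)-\rho$ for every unassigned candidate $b$.*

*Then $\sum_p e(M(p),p)\le W^*$.*

*Proof.* Write $e_p=e(M(p),p)$ and $w^*_p=w(M^*(p),p)$. Note that (c) applies with $b=M^*(p)$ whenever $p\in P_2$. We bound the four kinds of position separately:

$$e_p\le\begin{cases}
\frac12(\delta+w_p^*)\le w^*_p & \text{if }p\in P_1\cap P_2,\text{ by averaging (b) and (c)},\\
w_p^*-\rho & \text{if }p\in P_2\setminus P_1,\text{ by (c)},\\
\delta+\rho & \text{if }p\in P_1\setminus P_2,\text{ by (b)},\\
D(M(p)) & \text{if }p\notin P_1\cup P_2,\text{ by (a)}.
\end{cases}$$

By Lemma 2.3, the second and third cases contain equally many positions, so the terms $\pm\rho$ cancel. Also $\delta\le D(M(p))$ for each $p\in P_2\setminus P_1$. Therefore

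$$\begin{aligned}
\sum_p e_p&\le\sum_{p\in P_2}w_p^*+|P_2\setminus P_1|\,\delta+\sum_{p\notin P_1\cup P_2}D(M(p))\\
&\le\sum_{p\in P_2}w_p^*+\sum_{p\notin P_1}D(M(p))\\
&\le W^*,
\end{aligned}$$

where the last step is Lemma 2.3 again. ∎

For existence, let $\Delta$ be the simplex of nonnegative vectors $z=(z_c)_{c\in\mathcal C}$ that sum to 1. A *KKM cover* is a family $(K_c)_{c\in\mathcal C}$ of closed subsets of $\Delta$ such that every $z\in\Delta$ lies in $K_c$ for some $c$ with $z_c>0$. We use the following result of Gale [1984]; see also Asada et al. [2018, Theorem 3.3].

**Lemma 4.3** (Colorful KKM lemma). *Given $m$ KKM covers $(K^1_c)_c,\dots,(K^m_c)_c$ of $\Delta$, there are a point $z\in\Delta$ and a bijection $\pi:\{1,\dots,m\}\to\mathcal C$ such that $z\in K^j_{\pi(j)}$ for all $j$.*

**Lemma 4.4.** *For any ballots with $\ell\le m$, a supported matching exists.*

*Proof.* For $z\in\Delta$, let $\|z\|=\max_c z_c$. Let $\mu_z$ be the distribution of the nonempty set $\{c:z_c\ge\tau\}$, where $\tau$ is uniform on $(0,\|z\|]$. Explicitly, for nonempty $A\subseteq\mathcal C$,

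$$\mu_z(A)=\frac{\max\big\{0,\ \min_{c\in A}z_c-\max_{c\notin A}z_c\big\}}{\|z\|},$$

where a maximum over the empty set is $0$. Since $\|z\|\ge1/m$, the lottery $\mu_z$ is continuous in $z$. Hence so is $q_p^{\mu_z}$, which is linear in $\mu_z$.

Identify $\mathcal P$ with $\{1,\dots,\ell\}$. For each position $p$, define

$$K^p_c=\{z\in\Delta:\ c\text{ dominates }q_p^{\mu_z}\text{ at }p\}.$$

The distributions that $c$ dominates at $p$ are the second marginals of a compact set of distributions on $\mathcal V\times\mathcal C$. They therefore form a closed set, and so $K^p_c$ is closed.

For any $z$, Lemma 2.2 gives a candidate $c$ with $z\in K^p_c$ and $q_p^{\mu_z}(c)>0$. Such a candidate appears on some shortlist, so $z_c>0$. Thus $(K^p_c)_c$ is a KKM cover.

For $j=\ell+1,\dots,m$, let $K^j_c=\{z\in\Delta:z_c=\|z\|\}$. These are also KKM covers. Apply Lemma 4.3 to obtain $z$ and $\pi$, and set $M(p)=\pi(p)$ for $p\le\ell$.

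Then $M$ is injective, and each $M(p)$ dominates $q_p^{\mu_z}$ at $p$. Every unassigned candidate $b$ equals $\pi(j)$ for some $j>\ell$. So $z_b=\|z\|$, and $b$ is always on the shortlist. Hence $M$ is supported by $\mu_z$. ∎

**Theorem 4.5.** *Common shortlist veto is deterministic, uses only the voters' rankings for each position, and has distortion at most 3 on $(m,\ell)$-line-up elections for all $m\ge\ell$. It runs in time $m^\ell2^{O(\ell)}\operatorname{poly}(n,m)$. Moreover, for every $\ell$, no deterministic mechanism with this information has distortion below 3 on $(2\ell,\ell)$-line-up elections, even on a line.*

*Proof.* By Lemma 4.4, the mechanism returns a matching $M$ supported by some $\mu$. Fix any consistent metric. By (1), (3) and (4), the hypotheses of Lemma 4.2 hold with $\rho=r(\mu)$. So the total excess is at most $W^*$, and (2) gives $\operatorname{cost}(M)\le3\operatorname{cost}(M^*)$.

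For the running time, there are at most $m^\ell$ matchings, and each can be tested by a linear program. It has a nonnegative variable $\mu(A)$ for each of the at most $2^\ell$ nonempty sets $A$ containing all unassigned candidates. It also has a nonnegative variable $y_p(v,c)$ whenever $M(p)\succeq_{v,p}c$. The constraints are

$$\sum_A\mu(A)=1,\qquad\sum_c y_p(v,c)=\frac1n\quad\text{for all }p,v,\qquad\sum_v y_p(v,c)=q_p^\mu(c)\quad\text{for all }p,c.$$

These are linear because $q_p^\mu$ is linear in $\mu$. They are feasible exactly when $M$ is supported.

The lower bound repeats the single-position example of Jerrett et al. [2024]. Put one voter and $\ell$ candidates at each of the points $0$ and $1$. For every position, each voter ranks the candidates at her own point first. These ballots are consistent with each position being at either point.

Given the mechanism's outcome, put each position at the point opposite its winner. The two voters then pay 3 per position in total. They would pay only 1 if every position were given a candidate at its own point, and there are enough candidates to do this. ∎

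## 5 Weighting Fitness Differently

Voters may care less about fitness than about closeness to themselves. Suppose that assigning $c$ to $p$ costs voter $v$ the amount $d(v,c)+\lambda d(c,p)$, where $\lambda\in[0,1]$ is common to all voters and positions. Both the ballots and the social cost now use this quantity. The case $\lambda=0$ is committee selection, and $\lambda=1$ is the model above.

**Theorem 5.1.** *For every $\lambda\in[0,1]$, common shortlist veto has distortion at most 3, without knowing $\lambda$. Moreover, no deterministic mechanism that sees only the ballots and $\lambda$ does better, even with two candidates and one position on a line.*

*Proof.* Lemma 4.4 holds for arbitrary ballots, so the mechanism returns a matching $M$ supported by some $\mu$. Redefine

$$w(c,p)=D(c)+\lambda d(c,p),\qquad L(p)=\lambda D(p)+(1-\lambda)\delta,\qquad e(c,p)=\tfrac12\big(w(c,p)-L(p)\big).$$

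We have $L(p)\le w(c,p)$ for every candidate $c$, so (2) still holds. The only property of $w$ used in Lemmas 2.3 and 4.2 is $w(c,p)\ge D(c)$, which also still holds. It remains to check the hypotheses of Lemma 4.2, with

$$2\rho=(1+\lambda)r(\mu)-(1-\lambda)\delta.$$

Fix $p$ and let $a=M(p)$. Hypothesis (a) follows from $w(a,p)\le(1+\lambda)D(a)+\lambda D(p)\le L(p)+2D(a)$.

Take $v,t,u,A,s$ as in the proof of Lemma 3.2, so that $w(a,p)\le\mathbb E[d(v,t)+\lambda d(t,p)]$. Since $t\succeq_{u,p}s$,

$$d(v,t)+\lambda d(t,p)\le d(v,u)+d(u,s)+\lambda d(s,p)\le d(v,u)+\lambda d(u,p)+(1+\lambda)d(u,A).$$

The expectation of the right side is at most $2\delta+\lambda D(p)+(1+\lambda)r(\mu)=L(p)+2\delta+2\rho$. This gives (b).

For (c), use $d(v,t)\le\lambda[d(v,p)+d(t,p)]+(1-\lambda)[d(v,u)+d(u,t)]$ to obtain

$$d(v,t)+\lambda d(t,p)\le\lambda d(v,p)+(1-\lambda)d(v,u)+2\big[d(u,t)+\lambda d(t,p)\big]-(1+\lambda)d(u,t).$$

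For an unassigned candidate $b$ we have $t\succeq_{u,p}b$. So the expectation of the right side is at most

$$\lambda D(p)+2(1-\lambda)\delta+2w(b,p)-(1+\lambda)r(\mu)=L(p)+2w(b,p)-2\rho.$$

This gives (c), and the upper bound follows.

For the lower bound, take two voters with opposite rankings of candidates $a$ and $b$, and suppose $a$ wins. Put $a$ at $0$ and his supporter at $(1-\lambda)/2$. Put $b$, the other voter and the position at $1$. This is consistent with the ballots, and the social costs of $a$ and $b$ are $3(1+\lambda)/2$ and $(1+\lambda)/2$. ∎

## 6 Conclusion and Future Work

We determined the optimal deterministic distortion of metric line-up elections when only voter rankings are known. It is 4 for memoryless sequential mechanisms and 3 in general. The additional loss comes entirely from how contested candidates are allocated, and the ballots already contain enough information to avoid it.

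Several questions remain. Our mechanism is exponential in $\ell$, and we do not know whether distortion 3 is achievable in time polynomial in $n$, $m$ and $\ell$. The lower bound of 4 does not cover sequential mechanisms that remember earlier ballots, or that choose the order of the positions after seeing all ballots. Can either kind reach 3? Finally, when only the fitness rankings are known, Jerrett et al. [2024] leave a gap between 3 and 5, which our results do not close.
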